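\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{\bf Deep Holes in Multiobjective Bipartite Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far inside a projection of the Birkhoff polytope an integer point can lie without
being the weight of a perfect matching. For edge weights in $\Z^d$ of $l_1$ norm at most $u$,
we show that beyond depth $(200u)^{d+1}$ the only obstructions are congruences.
For weights that count $d$ colors the threshold drops to $2^{O(\sqrt d)}$.
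Both bounds are sharp up to the constants. As a consequence, attainability of deep points
can be decided in randomized polynomial time even when $d$ is variable.
\end{abstract}

\section{Introduction}

Let each edge $(i,j)$ of the complete bipartite graph $K_{n,n}$ carry a weight $w(i,j)\in\Z^d$
with $\|w(i,j)\|\leq u$. Here $u$ is a positive integer and, throughout, $\|\cdot\|$ is the $l_1$
norm and $B(r):=\{y\in\R^d:\|y\|\leq r\}$. Write $w(M)$ for the total weight of a matching $M$, and put
$$Y:=\{w(M):M\mbox{ a perfect matching of }K_{n,n}\},\qquad \Pi_w^n:=\conv Y .$$
The set $\Pi_w^n$ is the {\em multiobjective polytope} of Berstein and Onn \cite{BO}.
Membership in $\Pi_w^n$ is a linear program, whereas their nonlinear bipartite matching problem
asks to optimize over $Y$. Call an integer point of $\Pi_w^n\setminus Y$ a {\em hole}.
The worked example of \cite{BO}, with $n=4$ and $d=2$, has a hole at $(1,2)$, which is offered
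there as a sign of the difficulty of the problem. Define the {\em depth} of $y\in\Pi_w^n$ as the
largest $r$ with $y+B(r)\subseteq\Pi_w^n$. We study the following question.

\medskip\noindent
{\bf Deep Holes}. How deep can a hole of $\Pi_w^n$ be, if no congruence accounts for it?

\medskip\noindent
Congruences have to be allowed for: if $d=1$ and $w(i,j)\in\{0,1\}$ is the parity of $i+j$, then all
points of $Y$ have the same parity. By a {\em lattice} we mean a subgroup of finite index in $\Z^d$.
We say that a lattice $L$ is a {\em period at depth $D$} if every point of $(Y+L)\cap\Pi_w^n$ of
depth at least $D$ lies in $Y$. In that case the holes of depth at least $D$ are precisely the integer
points of such depth whose residue modulo $L$ is attained by no perfect matching.

Our first theorem answers the question with a bound that is independent of $n$
and requires no assumption on the pattern of weights.

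\begin{theorem}\label{General}
For any $d,n,u$ and any weights $w$, there is a period of index at most $(4u)^d$ at depth $(200u)^{d+1}$.
\end{theorem}

For $u\geq4$ the depth cannot be lowered to $(u-3)^{d+1}$, whatever bound in terms of $d$ and $u$ is
allowed for the index (Proposition \ref{Sharp} part 1).

Call the weights {\em colorful} if each $w(i,j)$ is one of the $d+1$ {\em colors} $0,e_1,\dots,e_d$,
with $e_k$ the unit vectors. Then $w(M)$ records how often $M$ uses each color. One might expect the
threshold to remain exponential in $d$. Our second theorem shows that it is much smaller.

\begin{theorem}\label{Colorful}
There is an absolute constant $c$ such that, for any $d,n$ and any colorful weights $w$,
there is a period of index at most $2^{c\sqrt d}$ at depth $2^{c\sqrt d}$.
\end{theorem}

The square root is the correct order: for infinitely many $d$ the depth cannot be lowered to
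$2^{\sqrt{2d}-3}$ (Proposition \ref{Sharp} part 2). In both theorems, a single deep hole forces the
weights to resemble the parity example. Namely, outside a bounded number of rows and columns, some
nontrivial combination of the $d$ weight functions has the form $a_i+b_j$ modulo a prime
(Proposition \ref{Structure}).

The method of \cite{BO} decides whether $y\in Y$ in randomized time $(nu)^{O(d)}$. The dependence of
the exponent on $d$ is presumably unavoidable, as the problem is W[1]-hard in $d$ even for colorful
weights (Proposition \ref{Boundary}). Our third theorem removes this dependence for deep points.

\begin{theorem}\label{Algorithm}
There is a randomized algorithm that, given any $d,n,w$ and any integer point $y\in\Pi_w^n$ whose depth is at
least the bound in Theorem \ref{General} (or in Theorem \ref{Colorful} if $w$ is colorful), decides
whether $y\in Y$ in time $n^{O(1)}$, with an absolute exponent. There is also a deterministic algorithm
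with running time $2^{O(q)}n^{O(1)}$, where $q$ is the corresponding bound on the index.
\end{theorem}

Section 2 reviews related work and gives the lower bounds. Section 3 reduces the construction of
a period to that of a small family of $2\times2$ submatrices, called an absorber. Absorbers are built in
Sections 4 and 5, which prove Theorems \ref{General} and \ref{Colorful} respectively and are
independent of each other. Section 6 proves Theorem \ref{Algorithm}.

\section{Relatives and Lower Bounds}

Three problems from the literature are close to ours.

\medskip\noindent
{\bf Exact matching}. Given a graph with red and blue edges, decide if some perfect matching has
a prescribed number of red edges.

\medskip\noindent
For $K_{n,n}$ this is our colorful case with $d=1$. There the set $Y$ was described completely by
Karzanov \cite{Kar}; see also \cite{GKMT,YMS}. We know of no such description for three or more colors.
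For arbitrary graphs there is a randomized polynomial time algorithm \cite{MVV}, and for bipartite
graphs a deterministic one is announced in the recent preprint \cite{Du}. These algorithms do not
describe $Y$, and the usual encoding of $d$ weights as one turns them into algorithms with running time $(nu)^{O(d)}$.

\medskip\noindent
{\bf Approximate color counts}. Find a perfect matching whose weight is close to a given point.

\medskip\noindent
Hogan, Scott and Tsarev \cite{HST} show that the average of $w(M)$ over all perfect matchings of
$K_{n,n}$ is within $O(d^2u)$ of $Y$. They use necklace splitting, which had been applied to matchings with
several budgets in \cite{GRSZ}. Their argument works for any point of $\Pi_w^n$, and our
Lemma \ref{Rounding} is a version of their result. Our concern is when the error can be made zero.

\medskip\noindent
{\bf Sums of vectors}. Describe the nonnegative integer combinations, or the subset sums,
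of given vectors in $\Z^d$.

\medskip\noindent
The nonnegative combinations include all points of the generated group that are deep enough in the
generated cone \cite{Kho}; quantitative forms appear in \cite{AJSW,AH,BERW}. Chen, Hu, Mao and Zhang
\cite{CHMZ} show that the subset sums of a dense, well spread and nondegenerate set fill most of its
zonotope. They round a fractional solution and correct the error from a reserved subset. We follow the
same plan, which is also that of the absorbing method \cite{RRS}. Subset sums are a special case of our
sets $Y$, as the proof of Proposition \ref{Sharp} recalls. A new difficulty for matchings is that a residue
may be attainable only by using the very rows and columns that were reserved, so the reserve must withstand damage.

\medskip
We turn to the negative results. The first shows that some restriction on depth is needed
as soon as there are three colors.

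\begin{proposition}\label{Boundary}
The following hold for colorful weights.
\begin{enumerate}
\item For $d=2$, any finite nonempty set $S$ of positive integers occurs as $\{y_1:y\in Y,\ y_1+y_2=n\}$.
\item Deciding whether $y\in Y$ is W[1]-hard with parameter $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a gadget made of two vertices joined by internally disjoint paths of odd length. It is a
balanced bipartite graph. Its perfect matchings are obtained by selecting one path and taking the
odd-numbered edges of that path and the even-numbered edges of the others.

1. Take a gadget with a path of length $2s+1$ for each $s\in S$, and give color $e_1$ to $s$ of the
odd-numbered edges of that path. Give color $e_2$ to the other gadget edges and color $0$ to all remaining
edges of $K_{n,n}$. The equation $y_1+y_2=n$ says that only gadget edges are used.

2. Packing items of unary encoded sizes into $k$ bins of capacity $b$ is W[1]-hard with parameter $k$
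\cite{JKMS}. After adding unit items we may assume that the sizes sum to $kb$. For each item, of size $s$ say, take a
gadget with $k$ paths of length $2s+1$, and give color $e_t$ to $s$ odd-numbered edges of its $t$-th path.
Give color $e_{k+1}$ to the other gadget edges and color $0$ to all remaining edges.
A packing exists if and only if $(b,\dots,b,n-kb)\in Y$.
\end{proof}

The second shows that the depths in Theorems \ref{General} and \ref{Colorful} have the right form.

\begin{proposition}\label{Sharp}
Let $t$ be any positive integer.
\begin{enumerate}
\item For any $d\geq1$ and $u\geq4$, there are $n$ and $w$ with no period of index at most $t$ at depth $(u-3)^{d+1}$.
\item For any $k\geq3$ and $d=\binom{k+1}{2}+1$, there are $n$ and colorful $w$ with no period of index
at most $t$ at depth $2^{k-1}-1\geq2^{\sqrt{2d}-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $Y$ contains a translate of $\{0,\dots,t\}^d$, then $Y+L=\Z^d$ for every lattice $L$ of index
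at most $t$. So it suffices to arrange this together with one hole of the stated depth.

1. Put $b:=u-1$ and
$$v_0:=(b-1)e_1,\qquad v_k:=be_k-e_{k+1}\quad(1\leq k<d),\qquad v_d:=be_d .$$
Let $m$ be large and even, list each of these vectors $m$ times, and put $n:=2(d+1)m$. As in the subset sum
reduction of \cite{CKM}, let $w(i,j)$ be the $i$-th vector of the list if $i,j\leq n/2$, and $0$ otherwise.
Then $Y=\{\sum_{k=0}^d c_kv_k:c_k\in\{0,\dots,m\}\}$.

The map $\phi(y):=\sum_k b^{k-1}y_k\bmod b^d$ vanishes on $v_1,\dots,v_d$. These vectors have determinant
$b^d$, so they generate its kernel. Since $\phi(v_0)$ is a unit, $v_0,\dots,v_d$ generate $\Z^d$,
and hence $Y$ contains a translate of $\{0,\dots,t\}^d$ for large $m$. Now let
$$y:=(b^d-1)v_0-v_1+\tfrac m2(v_2+\dots+v_d),\qquad\mbox{so that}\quad y_1=(b-1)(b^d-1)-b\geq(b-2)^{d+1}.$$
Suppose $y=\sum c_kv_k$ with nonnegative integers $c_k$. Applying $\phi$ gives $c_0\geq b^d-1$,
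so $y_1\geq(b-1)(b^d-1)$, which is false. Thus $y\notin Y$. On the other hand, write any $x\in y+B(y_1)$ as
$\sum_{k=1}^d\lambda_kv_k$. Then $0\leq\lambda_1=x_1/b\leq2y_1/b$, and $|\lambda_k-m/2|$ is bounded
independently of $m$ for $k\geq2$. So for large $m$ all $\lambda_k$ lie in $[0,m]$, and $y$ has depth at least $y_1$.

2. Divide the rows into $k+3$ groups of size $(k+1)^2m$, namely $k+1$ {\em plain} groups with values
$0,1,2,4,\dots,2^{k-1}$ and two {\em special} groups with values $0,1$. Do the same for the columns.
Label an edge $*$ if both its ends are special, and otherwise label it by the sum of the values of its ends
modulo $2^k$. There are $d$ labels other than $0$. Index the coordinates by them and give weight $e_a$ to
the edges labeled $a$, where $e_0:=0$. Put $\phi(y):=\sum_{a\neq*}ay_a\bmod2^k$, and let $\sigma$ be the
sum of the values of all rows and columns. The values at the ends of an edge labeled $*$ sum to $0$, $1$ or $2$, so
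\begin{equation}\label{Obstruction}
y\in Y\quad\Longrightarrow\quad \phi(y)\equiv\sigma-h\pmod{2^k}\ \mbox{ for some integer }0\leq h\leq2y_* .
\end{equation}
Let $M_0$ be a perfect matching with $(k+1)m$ edges between each special group and each plain group on the
other side, and $(k-1)m$ edges between each plain row group and each plain column group. It avoids the label $*$.
By exchanging the columns of two of its edges we can change its weight by any of the vectors
$$\pm(e_{a+b}-e_a-e_b)\quad(a,b\mbox{ plain values}),\qquad e_*,\qquad e_*-e_1 .$$
For large $m$, any prescribed finite list of such exchanges can be made on disjoint pairs of edges.

Modulo the vectors of the first kind we have $e_a\equiv ae_1$ for all $a\neq*$, and $2^ke_1\equiv0$.
So they generate the group $\{y\in\Z^d:y_*=0,\ \phi(y)=0\}$. Hence the displayed vectors generate $\Z^d$ as a
group and the half-space $y_*\geq0$ as a cone. It follows that, for large $m$, the set $Y$ contains a translate of
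$\{0,\dots,t\}^d$, and the point $y:=w(M_0)+e_1+(2^{k-1}-1)e_*$ has depth at least $2^{k-1}-1$.
But $\phi(y)\equiv\sigma+1$ and $2y_*=2^k-2$, so $y\notin Y$ by (\ref{Obstruction}).
\end{proof}

\section{Rounding and Absorption}

From now on we view $w$ as a matrix with vector entries. For a square submatrix $K$, let $Y_K$ be the set of
weights of its perfect matchings and let $\Pi_K:=\conv Y_K$; the empty submatrix has $Y_K=\{0\}$.
A {\em switch} is a $2\times2$ submatrix whose two perfect matchings are designated {\em off} and {\em on}.
Its {\em vector} is the weight when on minus the weight when off, and has norm at most $4u$.
The set of switch vectors of $K$ is closed under negation. Since transpositions generate the symmetric group,
these vectors span the linear space parallel to $\Pi_K$.

A {\em family} always means a set of switches no two of which share a row or a column. Its {\em complement} is
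the submatrix formed by the remaining rows and columns. For a family $\F$, let $\Sigma(\F)$ be the set of all
sums of the vectors of subfamilies of $\F$, including the empty sum.

We begin with three ways of adjusting a matching. The first is essentially from \cite{GRSZ,HST}.
We derive it from the Hobby--Rice theorem \cite{HR}: for any integrable $g:[0,m]\to\R^d$ there is a function
$s:[0,m]\to\{\pm1\}$ with at most $d$ sign changes and $\int sg=0$.

\begin{lemma}\label{Rounding}
For any square submatrix $K$, every point of $\Pi_K$ is within distance $8d^2u$ of $Y_K$.
\end{lemma}

\begin{proof}
Let $M,M'$ be perfect matchings of $K$. Their union splits into alternating cycles, where a common edge counts as a
cycle with one row. Number the rows $1,\dots,m$ cycle by cycle, so that the $M'$-column of each row is the
$M$-column of the cyclically next row in its cycle. Let $g_i$ be the weight of the $M$-edge minus that of the
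$M'$-edge in row $i$. Apply the Hobby--Rice theorem to the function equal to $g_i$ on $[i-1,i)$, and let $s_i$ be the
sign just to the right of $i-1$. The sign is constant inside all but $d$ of these intervals, so $\|\sum s_ig_i\|\leq4du$.

In row $i$ take the $M$-edge if $s_i=1$ and the $M'$-edge otherwise. The total weight is within $2du$ of the midpoint of
$w(M)$ and $w(M')$. A column is covered twice only when a sign $-1$ is cyclically followed by $+1$. In a cycle whose
interval of rows contains $k$ sign changes this happens at most $\lceil k/2\rceil\leq k$ times. So moving at most $d$ edges to
uncovered columns gives a perfect matching, and the midpoint is within $\delta:=4du$ of $Y_K$.

Every dyadic point inside the segment $[w(M),w(M')]$ is the midpoint of an endpoint and a dyadic point with smaller
denominator. By induction its distance from $Y_K$ is at most $\delta+\frac12\cdot2\delta=2\delta$, and by continuity
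this holds on the whole segment. A second induction shows that a convex combination of $k+1$ points of $Y_K$
is within $2\delta k$ of $Y_K$. By Carath\'eodory's theorem we may take $k=d$.
\end{proof}

The second says that a deep point stays in the polytope when a few edges are prescribed.

\begin{lemma}\label{Deletion}
Let $M_0$ be a matching with at most $s$ edges and let $K$ be the submatrix on the rows and columns it leaves uncovered.
Every point of depth at least $4su$ lies in $w(M_0)+\Pi_K$. If some point has depth greater than $4su$,
then the switch vectors of $K$ span $\R^d$.
\end{lemma}

\begin{proof}
From any perfect matching remove the at most $2s$ edges that are not in $K$, add $M_0$, and complete to a perfect matching.
The weight changes by at most $4su$. Hence $\Pi_w^n\subseteq w(M_0)+\Pi_K+B(4su)$. If
$y+B(4su+\epsilon)\subseteq\Pi_w^n$ with $\epsilon\geq0$, then comparing support functions gives
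$y+B(\epsilon)\subseteq w(M_0)+\Pi_K$. Both claims follow.
\end{proof}

The third says that every attainable residue is attained near every matching.

\begin{lemma}\label{Local}
Let $L$ be a lattice of index $q$, let $M$ be a perfect matching of a square submatrix $K$, and let $y\in Y_K+L$.
Then some perfect matching of $K$ with weight in $y+L$ differs from $M$ in fewer than $3q$ rows.
\end{lemma}

\begin{proof}
Number the rows and columns so that $M$ is the identity. Among permutations with weight in $y+L$, let $\pi$ move the
fewest indices, and suppose it moves at least $3q$. A cycle of length $k\geq2$ contains $\lfloor k/2\rfloor\geq k/3$
pairwise nonconsecutive indices. So we can choose $q$ moved indices no two of which are consecutive in a cycle.
For each chosen $i$, consider replacing the edges $(\pi^{-1}(i),i),(i,\pi(i))$ by $(\pi^{-1}(i),\pi(i)),(i,i)$.
These replacements involve disjoint pairs of edges, so any set of them can be made at once, and the changes in weight add.
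Among any $q$ elements of $\Z^d/L$, some nonempty subcollection sums to zero. Making the corresponding replacements
preserves the residue and decreases the number of moved indices, a contradiction.
\end{proof}

Let $L$ be a lattice of index $q$ and put $r:=8d^2u+6qu$. A family $\A$ is an {\em absorber} for $L$ if all its
vectors lie in $L$ and, for every $\A'$ obtained from $\A$ by removing at most $3q$ members, the set
$\Sigma(\A')$ contains a translate of $L\cap B(r)$. The three lemmas combine as follows.

\begin{lemma}\label{Absorption}
If $L$ has an absorber with at most $s$ members, then $L$ is a period at depth $8su$.
\end{lemma}

\begin{proof}
Let $y\in Y+L$ have depth at least $8su$. Start with a perfect matching in which all members of the absorber are off.
By Lemma \ref{Local}, changing fewer than $3q$ rows gives a perfect matching $M$ with $w(M)\in y+L$. Let $\A'$ consist
of the members whose rows were not changed, and let $K$ be its complement. There is a point $z$ such that each point of
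$z+(L\cap B(r))$, and in particular $z$ itself, is the total weight of some setting of the switches in $\A'$.
All settings have the same weight modulo $L$, so the restriction of $M$ to $K$ shows that $y-z\in Y_K+L$.

By Lemma \ref{Deletion} we also have $y-z\in\Pi_K$. Lemma \ref{Rounding} gives a perfect matching of $K$ with weight within
$8d^2u$ of $y-z$. Lemma \ref{Local}, now applied in $K$, turns it into a perfect matching $M'$ of $K$ with
$w(M')\in y-z+L$, changing the weight by at most $6qu$. Thus $v:=y-z-w(M')$ lies in $L\cap B(r)$.
A setting of $\A'$ of weight $z+v$, together with $M'$, is a perfect matching of weight $y$.
\end{proof}

Before constructing absorbers, we record what a deep hole implies about the weights.

\begin{proposition}\label{Structure}
Suppose $L$ is a period of index $q$ at depth $D$ and some hole has depth at least $D$. Then there are a prime $p$
dividing $q$, a vector $\phi\in\Z^d$ that is nonzero modulo $p$, and integers $a_i,b_j$, such that
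$\phi\cdot w(i,j)\equiv a_i+b_j\pmod p$ outside at most $2(q-2)$ rows and as many columns.
\end{proposition}

\begin{proof}
Starting from $\F=\emptyset$, add switches to the family $\F$ as long as some addition enlarges the image $X$ of
$\Sigma(\F)$ in $\Z^d/L$. The hole lies outside $Y+L$ and $Y$ contains a translate of $\Sigma(\F)$. So $|X|\leq q-1$ and
$|\F|\leq q-2$. Every switch vector of the complement of $\F$ stabilizes $X$. The stabilizer is a proper subgroup, so it lies
in a subgroup of prime index $p$, given by a congruence $\phi\cdot y\equiv0\pmod p$. Fixing any entry $(i_0,j_0)$ of the
complement, we get $\phi\cdot w(i,j)\equiv\phi\cdot w(i,j_0)+\phi\cdot(w(i_0,j)-w(i_0,j_0))$ throughout the complement.
\end{proof}

\section{Arbitrary Weights}

In this section we put $U:=4u$ and $V:=(20U)^d$. Note that $V$ is even, $V\geq20U^d$ and $V\geq10d^2U^d$. Also,
\begin{equation}\label{Count}
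|\Z^d\cap B((d+1)U)|\ \leq\ V ,
\end{equation}
since the unit cubes centered at these points lie in $B(2dU+d/2)$, whose volume is $(4dU+d)^d/d!\leq V$.

We aim at an absorber with $O(d^2V)$ members whose subset sums contain arithmetic progressions of length $V$ in $d$
independent directions. In so small a family no vector need be repeated often, and multiples of a vector have to be
assembled from other vectors. Let $v\in\Z^d$. A family is a {\em frame} for $v$ if $v$ is a linear combination of its
vectors with coefficients in $[-1,1]$. It is a {\em block of length $j$} for $v$ if two of its subset sums differ by $jv$.

The next lemma shows that many distinct vectors yield short blocks. It uses the rounding by linear dependencies of
B\'ar\'any and Grinberg \cite{BG}, and a pigeonhole argument on partial sums in the spirit of \cite{EW}.

\begin{lemma}\label{Block}
Suppose a family is the disjoint union of $\ell$ frames for $v$ and a set $T$ of $m$ switches with distinct vectors,
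where $(\ell+1)m>V$. Then for some $1\leq j\leq\ell$, some $j$ of the frames together with at most two members of $T$
form a block of length $j$ for $v$.
\end{lemma}

\begin{proof}
List the vectors of the frames as $t_1,t_2,\dots$, frame by frame, changing signs so that their coefficients $\lambda_i$
in the representations of $v$ lie in $[0,1]$. We construct points $x^k\in[0,1]^k$ with at most $d$ fractional coordinates and
$\sum_{i\leq k}x^k_it_i=\sum_{i\leq k}\lambda_it_i$. To get $x^k$, append $\lambda_k$ to $x^{k-1}$; if there are now $d+1$
fractional coordinates, move them along a linear dependency of their vectors until one reaches $0$ or $1$. Integer
coordinates are never changed. So if $\epsilon$ is the last point rounded down, then
$\|\sum_{i\leq k}(\epsilon_i-\lambda_i)t_i\|\leq dU$ for every $k$.

For $0\leq a\leq\ell$ let $p_a$ be the sum of $\epsilon_it_i$ over the first $a$ frames, so that $\|p_a-av\|\leq dU$.
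By (\ref{Count}), two of the $(\ell+1)m$ points $p_a-av+t$, with $t$ a vector of $T$, coincide. Say
$p_a-av+t=p_b-bv+t'$. The vectors of $T$ are distinct, so $a\neq b$, and we may assume $a<b$. Then
$(b-a)v=p_b-p_a+t'-t$. This is a combination with coefficients $0,\pm1$ of the vectors of frames $a+1,\dots,b$ and of at
most two members of $T$, hence a difference of two subset sums.
\end{proof}

We also need a standard fact on subset sums in finite groups.

\begin{lemma}\label{Cover}
Let $L_0\subseteq L$ be lattices and let $\F$ be a family with vectors in $L$. Suppose that for each lattice $L'$ with
$L_0\subseteq L'\subsetneq L$, at least $[L:L']$ members have their vector outside $L'$. Then $\Sigma(\G)+L_0=L$ for some
$\G\subseteq\F$ that has fewer than $[L:L_0]$ members and no vector in $L_0$.
\end{lemma}

\begin{proof}
Scan $\F$, putting a member in $\G$ exactly when this enlarges $\Sigma(\G)+L_0$. Fewer than $[L:L_0]$ members are kept, and
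none has its vector in $L_0$. A rejected vector stabilizes the current set and hence all later ones. So the final set is
$X:=\Sigma(\F)+L_0$. Let $L'$ be the stabilizer of $X$, so that $L_0\subseteq L'\subseteq L$, and repeat the scan with $L'$
in place of $L_0$. The final set is again $X$, so all rejected vectors lie in $L'$. Thus fewer than $[L:L']$ members have
their vector outside $L'$. This forces $L'=L$ and $X=L$.
\end{proof}

With these two lemmas we obtain the first theorem.

\medskip\noindent{\bf Theorem \ref{General}}
{\em For any $d,n,u$ and any weights $w$, there is a period of index at most $(4u)^d$ at depth $(200u)^{d+1}$.}

\begin{proof}
Put $s:=14d^2V$. As $d^2\leq(5/2)^d$, we have $8su=112d^2u(80u)^d<(200u)^{d+1}$. We may assume that some point has depth
greater than $8su$, since otherwise $\Z^d$ is a period vacuously. By Lemma \ref{Deletion}, the switch vectors of the
complement of any family with at most $s$ members then span $\R^d$.

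\smallskip\noindent{\em Step 1: collecting switches.}
We build a family $\F$ and independent vectors $v_1,\dots,v_d$ in $d$ rounds. In round $k$, choose $(2d+12)V$ new switches,
disjoint from each other and from the earlier ones, whose vectors lie outside the span of $v_1,\dots,v_{k-1}$. This is possible
because $d(2d+12)V\leq s$.

Now do the following $2V$ times. Among the new switches not yet set aside, set aside at most $d$ that form a frame for the
vector of each of the others. To find them, start with any basis of the span of the available vectors, chosen from among them.
While some available vector has a coefficient of absolute value above $1$, exchange it for the corresponding basis vector.
Each exchange increases the Gram determinant, a positive integer at most $U^{2d}$, so the process stops.

Of the new switches that remain, keep exactly $12V$ as the {\em pool} of round $k$. Let $v_k$ be a most frequent vector in
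this pool. Call the pool members with vector $v_k$ {\em copies}, and let $\mu_k$ be their number. Finally, let $\F$ consist of all
frames and pools of all rounds, and let $L_0$ be the lattice generated by $v_1,\dots,v_d$. By Hadamard's inequality its index
satisfies $q_0\leq U^d\leq V/20$.

\smallskip\noindent{\em Step 2: choosing the lattice.}
Consider the lattices $L\supseteq L_0$ such that at most $5[\Z^d:L]$ members of $\F$ have their vector outside $L$. One such
lattice is $\Z^d$. Choose one that is minimal under inclusion, let $q\leq q_0$ be its index, and let $\A$ consist of the members of $\F$
with vector in $L$. We claim that
\begin{equation}\label{Copies}
\mu_k\ \geq\ 6q\qquad\mbox{for }k=1,\dots,d .
\end{equation}
Indeed, at least $12V-5q\geq6V$ members of the $k$-th pool are in $\A$, so $L\cap B(U)$ has at least $6V/\mu_k$ points.
Each of the $q$ cosets of $L$ has a representative in the parallelepiped spanned by $v_1,\dots,v_d$, which lies in $B(dU)$.
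The sums of a representative and a point of $L\cap B(U)$ are distinct, so (\ref{Count}) gives $q\cdot6V/\mu_k\leq V$.

We show that $\A$ is an absorber for $L$. Let $\A'$ be obtained by removing at most $3q$ members.

\smallskip\noindent{\em Step 3: covering the residues modulo $L_0$.}
Let $L_0\subseteq L'\subsetneq L$, and let $q'\geq2q$ be the index of $L'$. By the minimality of $L$, more than $5q'$ members of
$\F$ have their vector outside $L'$. At most $8q\leq4q'$ members of $\F$ are missing from $\A'$. So Lemma \ref{Cover} applies
to $\A'$. It gives $\G\subseteq\A'$ with $|\G|<q_0$ and $\Sigma(\G)+L_0=L$, containing no copies.

Put $\A'':=\A'\setminus\G$. It misses at most $9q_0\leq V/2$ members of $\F$. Hence it contains at least $3V/2$ complete
frames of each round $k$. By (\ref{Copies}) it also contains at least $\mu_k-3q\geq\mu_k/2$ copies of that round.

\smallskip\noindent{\em Step 4: long progressions.}
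We claim that the subset sums of the members of $\A''$ from round $k$ contain a translate of $\{0,1,\dots,V\}v_k$.
If $\mu_k\geq2V$ the copies suffice. Otherwise reserve the copies and put $\ell:=\lfloor\mu_k/6\rfloor$, so that $1\leq\ell\leq V/3$.
Use Lemma \ref{Block} to form disjoint blocks for $v_k$, each of length at most $\ell$, until their total length is at least $V$.

To see that this can be done, suppose the total is still below $V$. Then fewer than $V$ frames and fewer than $2V$ pool members
have been used in blocks. So at least $V/2\geq\ell$ complete frames are available, as are at least $12V-V/2-2V-2V\geq6V$
unreserved pool members. No vector occurs more than $\mu_k$ times in the pool, so these members have $m\geq6V/\mu_k$ distinct
vectors. Thus $(\ell+1)m>V$, and the lemma gives another block.

Every integer from $0$ to $V$ is the total length of an initial segment of the blocks plus a remainder smaller than $\ell$.
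The reserved copies supply the remainder, which proves the claim.

\smallskip\noindent{\em Step 5: conclusion.}
By Step 4 there is a point $z$ such that $\Sigma(\A'')$ contains $z+\sum c_kv_k$ for all integers $c_k$ with $|c_k|\leq V/2$.
Let $x\in L\cap B(r)$, where $r=8d^2u+6qu\leq4d^2Uq_0$. Choose $\sigma\in\Sigma(\G)$ with $x-\sigma\in L_0$, and write
$x-\sigma=\sum c_kv_k$. Since $\|x-\sigma\|\leq5d^2Uq_0$, Cramer's rule and Hadamard's inequality give
$$|c_k|\ \leq\ \frac{5d^2Uq_0\cdot U^{d-1}}{q_0}\ =\ 5d^2U^d\ \leq\ \frac V2 .$$
Hence $z+x\in\Sigma(\A'')+\Sigma(\G)=\Sigma(\A')$, and $\A$ is an absorber. By Lemma \ref{Absorption}, $L$ is a period at depth
$8su$. Since $Y+L_0\subseteq Y+L$, so is $L_0$.
\end{proof}

\section{Colorful Weights}

In this section the weights are colorful, $u=1$, and $\kappa:=d+1$ is the number of colors. General vectors of norm at most $4$
can generate a lattice of index exponential in $d$. The switch vectors of a full matrix cannot, because modulo these
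vectors the matrix is the addition table of a sumset with at most $\kappa$ elements.

For the next two lemmas, fix a square submatrix $K$ whose switch vectors span $\R^d$, and let $L$ be the lattice they generate.
For $x\in L$ let $|x|$ be the least number of switch vectors of $K$, with repetitions allowed, that sum to $x$. Write $x\sim_t y$
if $x-y\in L$ and $|x-y|\leq t$. For $\Gamma\subseteq\{1,\dots,d\}$, let $\Z^\Gamma$ be the group of integer vectors supported on $\Gamma$.

The first lemma expresses all colors, at small cost, through $O(\sqrt d)$ of them. Its first case is the argument of
Ruzsa's covering lemma \cite{Ruz}.

\begin{lemma}\label{FewColors}
There are a set $\Gamma$ of $g$ coordinates, a positive integer $\ell$ with $(4\ell)^{g+1}\leq2^{O(\sqrt d)}$, and a linear map
$\psi:\Z^d\to\Z^\Gamma$ that is the identity on $\Z^\Gamma$, such that for all $x\in\Z^d$,
$$\|\psi(x)\|\leq\ell\|x\|\qquad\mbox{and}\qquad x\sim_{2\ell\|x\|}\psi(x).$$
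\end{lemma}

\begin{proof}
Number the rows and columns of $K$ from $1$. Attach to row $i$ the vector $a_i:=w(i,1)$, and to column $j$ the vector
$b_j:=w(1,j)-w(1,1)$. These have norm at most $2$, and $w(i,j)\sim_1a_i+b_j$. Therefore
\begin{equation}\label{Equal}
w(i,j)=w(i',j')\quad\Longrightarrow\quad a_i+b_j\ \sim_2\ a_{i'}+b_{j'} .
\end{equation}
Call a set of rows {\em separated} if its entries in each column are distinct, and define separated sets of columns likewise.
Let $k$ be the largest size of a separated set of rows. Transposing at the outset if necessary, we may assume that there is also a
separated set of $k$ columns. We will {\em mark} a few rows and columns, and express each entry through their vectors.

\smallskip\noindent{\em Case 1: $k\geq\sqrt\kappa$.}
Put $h:=\lceil\sqrt\kappa\rceil$ and mark a separated set $I$ of $h$ rows. Each column shows $h$ colors in these rows.
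Mark a maximal set $J$ of columns for which these sets of colors are pairwise disjoint, so that $|J|\leq\kappa/h\leq h$.
By maximality, each column $j$ satisfies $w(i,j)=w(i',j')$ for some $i,i'\in I$ and $j'\in J$. By (\ref{Equal}),
$b_j\sim_2b_{j'}+a_{i'}-a_i$. Repeat this with the roles of rows and columns exchanged, to express each $a_i$ in the same way.
In all, at most $4h$ rows and columns are marked, and each entry is related by $\sim_5$ to a signed sum of six marked vectors.
Put $\ell:=12$.

\smallskip\noindent{\em Case 2: $k<\sqrt\kappa$.}
Mark a separated set $I$ of $k$ rows. By maximality and (\ref{Equal}), each $a_i$ satisfies $a_i\sim_2a_{i'}$ for some $i'\in I$.
Form a graph on the columns, joining two columns if some color occurs in both. For adjacent $j,j'$ we then have
\begin{equation}\label{Adjacent}
b_j\ \sim_6\ b_{j'}+a_{i'}-a_i\qquad\mbox{for some }i,i'\in I .
\end{equation}
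This graph is connected. Otherwise some component avoids the color $0$. Its colors occur in no other component, so the number of
edges having one of these colors is the same in all perfect matchings of $K$. This gives a nonzero linear functional
vanishing on all switch vectors, contrary to assumption.

Put $\rho:=\lceil\kappa/k^2\rceil$, and mark a maximal set $J$ of columns with pairwise distances at least $2\rho+2$.
We claim that $|J|\leq2k$, and may assume $|J|\geq2$. Each column of $J$ is then the start of a shortest path with $\rho$ edges.
The vertices at even positions on these paths, at least $\rho/2$ per path, are distinct and pairwise nonadjacent. So they have
disjoint sets of colors, each of size at least $k$. Hence $|J|k\rho/2\leq\kappa$, which gives the claim.

Thus at most $3k$ rows and columns are marked. Every column is within distance $2\rho+1$ of $J$. Applying (\ref{Adjacent}) along
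a path to $J$, we find that each entry is related by $\sim_{12\rho+9}$ to a signed sum of at most $4\rho+4$ marked vectors.
Put $\ell:=8\rho+8\leq32\kappa/k^2$.

\smallskip
In both cases, let $\Gamma$ index the nonzero colors among $w(1,1)$, the $w(i,1)$ with $i$ marked, and the $w(1,j)$ with $j$ marked.
All marked vectors lie in $\Z^\Gamma$. Every $e_t$ is an entry of $K$, since the switch vectors span $\R^d$. Put $\psi(e_t):=e_t$ for
$t\in\Gamma$, and otherwise let $\psi(e_t)$ be the signed sum found above for an entry equal to $e_t$. Then $\|\psi(e_t)\|\leq\ell$ and
$e_t\sim_{2\ell}\psi(e_t)$, and the two stated estimates follow by linearity.

In Case 1 we have $(4\ell)^{g+1}\leq48^{4h+2}$. In Case 2 we have $g+1\leq5k$, and so, using $\sqrt\kappa/k\leq2^{\sqrt\kappa/k}$,
\[(4\ell)^{g+1}\ \leq\ \left(\frac{128\kappa}{k^2}\right)^{5k}\ =\ 2^{35k}\left(\frac{\sqrt\kappa}{k}\right)^{10k}\ \leq\ 2^{45\sqrt\kappa}.\qedhere\]
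\end{proof}

Determinants can now be estimated in dimension $g$ instead of $d$.

\begin{lemma}\label{Words}
There is an integer $Q=2^{O(\sqrt d)}$, depending only on $d$, such that $L$ has index at most $Q$ and $|x|\leq Q\|x\|$ for all $x\in L$.
\end{lemma}

\begin{proof}
Take $\Gamma,g,\ell,\psi$ from Lemma \ref{FewColors}. If $g=0$ the claim is immediate, so let $g\geq1$. Let $S$ be the set of images
under $\psi$ of the switch vectors of $K$. Each $v\in S$ lies in $L$ and has $\|v\|\leq4\ell$ and $|v|\leq1+8\ell$. The set $S=-S$
generates $\psi(L)$, which has rank $g$ because $\psi$ is onto $\Z^\Gamma$. Choose $g$ independent vectors of $S$. They generate a
group $\Lambda\subseteq L$ of index $\Delta\leq(4\ell)^g$ in $\Z^\Gamma$. Every coset of $L$ meets $\Z^\Gamma$, so $L$ has index at most $\Delta$.

Let $0\neq x\in L$. The group $\psi(L)/\Lambda$ has at most $\Delta$ elements and is generated by $S$. So there is a sum $\sigma$ of
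fewer than $\Delta$ vectors of $S$ with $\psi(x)-\sigma\in\Lambda$. This difference has norm at most
$\ell\|x\|+4\ell\Delta\leq8\ell\Delta\|x\|$. By Cramer's rule and Hadamard's inequality, its coefficients in the chosen basis of
$\Lambda$ have absolute value at most $2(4\ell)^g\|x\|$. Thus $\psi(x)$ is a sum of at most $(2g+1)(4\ell)^g\|x\|$ vectors of $S$, and
\[|x|\ \leq\ \bigl(2\ell+(1+8\ell)(2g+1)(4\ell)^g\bigr)\|x\|\ \leq\ 2^{O(\sqrt d)}\|x\|.\qedhere\]
\end{proof}

Colorful weights have at most $\kappa^4$ different switch vectors, so we can afford to keep many copies of each.
This gives the second theorem.

\medskip\noindent{\bf Theorem \ref{Colorful}}
{\em There is an absolute constant $c$ such that, for any $d,n$ and any colorful weights $w$,
there is a period of index at most $2^{c\sqrt d}$ at depth $2^{c\sqrt d}$.}

\begin{proof}
Put $\tau:=Q(8d^2+6Q)+3Q$ and $s:=\kappa^4\tau$, and choose $c$ so that $8s<2^{c\sqrt d}$ for all $d$. As before, we may assume that
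some point has depth greater than $8s$. Let $\F$ be a maximal family in which no vector occurs more than $\tau$ times, and let $K$ be
its complement. Then $|\F|\leq s$, so by Lemma \ref{Deletion} the switch vectors of $K$ span $\R^d$. By Lemma \ref{Words} they generate
a lattice $L$ of index $q\leq Q$. By maximality, each of them occurs exactly $\tau$ times in $\F$.

Let $\A$ consist of the members of $\F$ whose vector is a switch vector of $K$. After any $3q$ members are removed, each such vector
still occurs at least $Qr$ times, where $r=8d^2+6q$. By Lemma \ref{Words}, every point of $L\cap B(r)$ is a sum of at most $Qr$ such
vectors, and is therefore a subset sum of what remains. So $\A$ is an absorber, and Lemma \ref{Absorption} shows that $L$ is a period at depth $8s$.
\end{proof}

We illustrate the result in the first case beyond Karzanov's theorem.

\begin{example}
With three colors, that is $d=2$, the possible nonzero switch vectors are, up to sign,
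$$(1,0),\ (0,1),\ (1,-1),\qquad(2,0),\ (0,2),\ (2,-2),\qquad(1,1),\ (2,-1),\ (-1,2).$$
Any two have determinant at most $4$ in absolute value, so the period constructed above has index at most $4$.
By Proposition \ref{Structure} there is thus an absolute constant $D$ with the following property. In any coloring of $K_{n,n}$ with
three colors, all color counts of depth at least $D$ are realized by perfect matchings, unless one of the following holds after
at most four rows and four columns are deleted:
\begin{enumerate}
\item some color class has the form $\{(i,j):a_i+b_j\mbox{ is odd}\}$;
\item the colors can be labeled by residues modulo $3$, not all equal, so that $(i,j)$ has label $a_i+b_j$.
\end{enumerate}
In contrast, by Proposition \ref{Boundary}, the realized counts on the boundary can form any finite pattern.
\end{example}

\section{Deciding Deep Points}

In this section we turn periods into decision algorithms. The hypothesis that $y$ has depth at least $D$ can itself be tested
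by linear programming, as it says that the $2d$ points $y\pm De_k$ lie in $\Pi_w^n$. The randomized algorithm below never accepts
a hole, and accepts a point of $Y$ with probability at least $\frac12$. It is the determinant method of \cite{BO,MVV}, carried out
over the finite group $\Z^d/L$.

\medskip\noindent{\bf Theorem \ref{Algorithm}}
{\em There is a randomized algorithm that, given any $d,n,w$ and any integer point $y\in\Pi_w^n$ whose depth is at
least the bound in Theorem \ref{General} (or in Theorem \ref{Colorful} if $w$ is colorful), decides
whether $y\in Y$ in time $n^{O(1)}$, with an absolute exponent. There is also a deterministic algorithm
with running time $2^{O(q)}n^{O(1)}$, where $q$ is the corresponding bound on the index.}

\begin{proof}
Since $\Pi_w^n\subseteq B(nu)$, no point has depth above $nu$. So the hypothesis gives $V\leq(200u)^d\leq n$ in the general case and
$2^{c\sqrt d}\leq n$ in the colorful case. In both, $d$, $u$ and $q$ are polynomially bounded in $n$. Hence generators of a suitable period $L$ can be
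found deterministically in time $n^{O(1)}$. In the general case we take the lattice $L_0$ from Step 1 of the proof of Theorem \ref{General}.
In the colorful case we build the maximal family in the proof of Theorem \ref{Colorful} greedily. We then compute the group
$G:=\Z^d/L$ by the Smith normal form. Write $[x]$ for the class of $x$ in $G$. As $L$ is a period, it remains to decide whether
some perfect matching $M$ has $[w(M)]=[y]$.

For the randomized algorithm, take a prime $p$ with $2n\leq p\leq4n$, and consider the matrix with entries $x_{i,j}[w(i,j)]$ over the
group algebra $\mathbb{F}_p[G]$, where the $x_{i,j}$ are variables. The coefficient of $[y]$ in its determinant is a signed sum of
distinct monomials of degree $n$, one for each perfect matching of class $[y]$. If there is such a matching, then by \cite{Sch} the
coefficient is nonzero with probability at least $1-n/p\geq\frac12$ when the $x_{i,j}$ are drawn independently and uniformly from
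$\mathbb{F}_p$. After the substitution, the determinant is computed without division in $n^{O(1)}$ ring operations \cite{Ber},
each of which takes time $n^{O(1)}$.

For the deterministic algorithm, Lemma \ref{Local} shows that it suffices to consider permutations moving fewer than $3q$ indices.
By \cite{AYZ} one can construct, in time $2^{O(q)}n^{O(1)}$, a list of labelings $\{1,\dots,n\}\to\{1,\dots,3q\}$ such that every set of
at most $3q$ indices gets distinct labels under one of them. For each labeling, use dynamic programming to build disjoint cycles on
indices with distinct labels, one index at a time. A state records the set of labels used, the change in weight so far relative to
the identity as an element of $G$, and the first and current indices of the unfinished cycle, if there is one. There are at most
$2^{3q}q(n^2+1)$ states. The reachable states with no unfinished cycle, over all labelings, give exactly the classes of perfect matchings.
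\end{proof}

\end{document}
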